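\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\win}{\mathrm{Win}}
\newcommand{\ext}{\mathrm{Ext}}
\newcommand{\Ball}[1]{\mathcal{B}_{#1}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\huge Reach-and-Stay Synthesis in Subquadratic Time for Lipschitz Systems with Box Disturbances of Fixed Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
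\maketitle

\begin{abstract}
This paper asks how the size of the disturbance affects the time needed for robustly complete reach-and-stay synthesis. We consider Lipschitz systems on $[0,1]^n$ with a fixed finite input set and additive disturbances ranging over a cube of radius $\delta$. The controller must succeed from every state that is winning for radius $\delta+\eta$. Existing time bounds are of order $\eta^{-2n}$, the square of the grid size. We show that disturbances lower the exponent. Up to logarithmic factors, time $O(\eta^{-(2n-1)})$ suffices for every fixed $\delta>0$, and time $O(\eta^{-(2n-2)})$ suffices for each system at almost every $\delta$. Three reductions give matching conditional barriers when the dynamics are evaluated in finite precision. An exponent below $2n$ at $\delta=0$ would solve all sparse co-B\"uchi games in subquadratic time. For $n\ge2$, an exponent below $2n-2$, valid uniformly outside a small set of $\delta$, would do so with randomization. For $n\geq2$ and small fixed $\delta$, an exponent below $2n-1$ would speed up testing whether a batch of such games is won everywhere.
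\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{reach}-and-stay specification asks for a feedback law under which every trajectory lies in a target set from some time on. It is the form that regulation takes when persistent disturbances rule out convergence to a point. Its treatment by predecessor sets goes back to \cite{Bertsekas,Blanchini}, and for nonlinear dynamics these sets are usually computed on a grid \cite{Tabuada}.

Discretization can be made complete up to a margin. Liu \cite{Liu} showed that a finite abstraction fits between any two disturbance bounds. Li and Liu \cite{LiLiu} gave an adaptive interval algorithm that controls the nominal system from every state that is winning for a slightly disturbed one. With $N$ boxes of the finest size and $N_U$ inputs, their worst-case time is $O(N_UN^2\log N)$, and their experiments suggest that this case is rare. The square arises because up to $N$ invariant sets are computed, each over the whole grid. Later work treats richer specifications \cite{LiSunLiu}, incremental updates \cite{Saglam} and robustness margins \cite{AitSi}, but to our knowledge does not lower this exponent. Neither does the theory of the underlying co-B\"uchi games. The best bounds we know for games with $N$ vertices are $O(N^2)$ in general \cite{CH} and $O(N^2/\log N)$ for sparse graphs \cite{CJH}.

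In this paper, we separate the disturbance bound $\delta$ from the completeness tolerance $\eta$ and ask how the running time depends on $\delta$. A larger disturbance adds transitions, so one might expect it to make synthesis slower. We obtain better bounds instead, for Lipschitz systems whose disturbance is additive and ranges over a full-dimensional cube. For a fixed finite input set and every fixed $\delta>0$, we solve the problem in time $\Ot(N^{2-1/n})$, where $N=\Theta(\eta^{-n})$. This is nearly linear for scalar systems. For each system and almost every $\delta$, adaptive bisection examines only $\Ot(N^{1-1/n})$ boxes and takes time $\Ot(N^{2-2/n})$, which gives one precise sense in which the worst case is rare. We then embed arbitrary finite games in Lipschitz systems and show that a polynomial improvement of any exponent in Table~\ref{tab} would yield new algorithms for general games. In particular, this explains the square in the case $\delta=0$ studied in \cite{LiLiu}.

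\begin{table}[t]
\centering
\caption{Exponent of $1/\eta$ in the running time, for fixed $N_U$.}
\label{tab}
\begin{tabular}{c||c|c|c}
\hline
Disturbance & Before & Here & Conditional barrier\\
\hline
$\delta=0$ & $2n$ & $2n$ & Thm.~\ref{thm:lower}(i)\\
fixed $\delta>0$ & $2n$ & $2n-1$ & Thm.~\ref{thm:lower}(ii), $n\ge2$\\
almost every $\delta$ & $2n$ & $2n-2$ & Thm.~\ref{thm:lower}(iii), $n\ge2$\\
\hline
\end{tabular}
\end{table}

Several ingredients are borrowed. Searching nested subgames with few incoming edges, and charging failed searches to later progress, is the method of Chatterjee and Henzinger \cite{CH}. Our subgames are instead thin geometric layers, whose size is controlled by a discrete form of Kneser's inequality for parallel bodies \cite{Kneser}. Rieger \cite{Rieger} used boundary layers to compute reachable sets. Refinement with a pessimistic and an optimistic game appears in \cite{dAR,Mattila,Nilsson}; our contribution there is the bound on its cost. Random noise is known to simplify the computation of invariant measures \cite{BGR}. Hardness results for perturbed dynamics \cite{AB,Blanc} concern decidability and complexity classes, and do not distinguish exponents.

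\emph{\textbf{Notation}}: We write $|\cdot|$ for the infinity norm of a vector or the cardinality of a set, $\Ball{r}=\{d:|d|\le r\}$, $\one$ for the all-ones vector and $e_i$ for the unit vectors. Sums and differences of sets are taken elementwise. Dyadic cubes are closed. Constants may depend on the dimension and the Lipschitz constant, and $\Ot$ also hides powers of $\log(N_U/\eta)$ or of the logarithm of a game's size.

\section{Control Synthesis by Games on a Grid}

\subsection{The synthesis problem with a given disturbance bound}
Consider the system
\begin{align}\label{eq:sys}
x_{t+1}=f(x_t,u_t)+d_t,\qquad u_t\in\U,\quad d_t\in\Ball{\delta},
\end{align}
with state space $\X$ and a target $\Omega\subseteq\X$. The following assumption is in force throughout.

\begin{assumption}\label{asp}
$\X=[0,1]^n$, the set $\U$ has $N_U<\infty$ elements, and $|f(x,u)-f(x',u)|\le\rho|x-x'|$ for all $x,x'\in\X$ and $u\in\U$, with $\rho$ known.
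\end{assumption}

The \emph{winning set} $\win^\delta$ consists of the states from which some strategy, possibly with memory, keeps every solution of (\ref{eq:sys}) in $\X$ at all times and in $\Omega$ from some time on. It shrinks as $\delta$ grows.

A controller is returned as a list of dyadic cubes in $\X$, each labelled with an input. Their union is denoted by $Y$. The memoryless law $\kappa:Y\to\U$ applies the label of the first cube that contains the state.

\begin{problem}[Robustly complete synthesis]\label{pb}
Given $\delta\ge0$ and $\eta\in(0,1/2]$, find $(Y,\kappa)$ such that
\begin{enumerate}[label=(\roman*)]
\item under $\kappa$, every solution of (\ref{eq:sys}) that starts in $Y$ remains in $Y$ and lies in $\Omega$ from some time on;
\item $\win^{\delta+\eta}\subseteq Y$.
\end{enumerate}
\end{problem}

Thus $\win^{\delta+\eta}\subseteq Y\subseteq\win^\delta$. The guarantee in \cite{LiLiu} is the case $\delta=0$.

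Algorithms run on a machine with words of logarithmic length and are deterministic unless stated otherwise. In unit time, an algorithm may test whether a dyadic cube lies in $\Omega$, or evaluate $f(x,u)$ with error at most $\eta^{c_0}$, where $c_0$ is a constant of its choice. It must be correct for all answers of that accuracy. It reads $O(\log(1/\eta))$ bits of $\delta$.

\subsection{Reduction to a game with cubic successor sets}
A \emph{co-B\"uchi game} is a finite directed graph without dead ends. Each vertex belongs to the controller or the adversary and is either good or bad. The owner of the current vertex chooses the next one, and the controller wins a play that visits bad vertices finitely often. Each player has a positional strategy that wins on the whole of that player's winning region, and these regions partition the vertices \cite{GTW}. To \emph{solve} a game is to find the controller's region and such a strategy.

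\begin{definition}
A number $\beta\ge1$ is \emph{admissible} if co-B\"uchi games with $m$ edges can be solved in time $\Ot(m^\beta)$.
\end{definition}

The classical algorithm shows that $2$ is admissible (see \cite{CH}). We know of no smaller admissible number.

Let $\eps=1/L$ with $L$ a power of two, and let $a\ge0$. We define a game $\G(\eps,a)$ on the $N=L^n$ dyadic cubes of side $\eps$ in $\X$. These are called \emph{cells} and are indexed by $\Cc=\{0,\dots,L-1\}^n$. A cell is good if it lies in $\Omega$. Choose $a'$ with
\[
(\rho+2)\eps/2\le a'-a\le(\rho+3)\eps/2,
\]
and let $b=\lceil 2a'/\eps\rceil+1$. The \emph{block} with \emph{anchor} $z\in\Z^n$ is
\[
Q(z)=z+\{0,\dots,b-1\}^n,
\]
which we identify with the union of its cubes. It lies in $\X$ exactly when $z\in\A:=\{0,\dots,L-b\}^n$. For a set $S$ of anchors, let $Q(S)=\bigcup_{z\in S}Q(z)$.

For a cell $c$ and an input $u$, let $\hat f$ be the value of $f(\cdot,u)$ at the center of $c$ up to an error $\eps/2$, and put $z=\lfloor(\hat f-a'\one)/\eps\rfloor$. If $z\in\A$, then $c$ has a \emph{move} to $z$, labelled $u$, and $c$ is a \emph{predecessor} of $z$. The controller chooses a move, and the adversary chooses the next cell in $Q(z)$. A cell without moves is losing. We only use $\eps$ larger than a constant times $\eta$, so the required accuracy is available.

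\begin{lemma}\label{lem:abs}
Let $\lambda=\rho+4$.
\begin{enumerate}[label=(\roman*)]
\item The winning cells of $\G(\eps,a)$, labelled by a positional winning strategy, satisfy Problem~\ref{pb}(i) for the bound $a$. In particular they lie in $\win^a$.
\item Every cell that meets $\win^{a+\lambda\eps}$ is winning in $\G(\eps,a)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We have $\hat f+\Ball{a'}\subseteq Q(z)\subseteq\hat f+\Ball{a'+2\eps}$, and $|f(x,u)-\hat f|\le(\rho+1)\eps/2$ for $x\in c$. Hence, for all $x\in c$,
\begin{align}
f(x,u)+\Ball{a}&\subseteq\operatorname{int}Q(z),\label{eq:in}\\
Q(z)&\subseteq f(x,u)+\Ball{a+\lambda\eps}.\label{eq:out}
\end{align}
By (\ref{eq:in}), every cell that contains the next state belongs to $Q(z)$. The cells whose labels are used along a solution therefore form a play of the winning strategy. This proves (i).

For (ii), follow a winning strategy of the system from a point $x\in c\cap\win^{a+\lambda\eps}$. Its input gives a move, because (\ref{eq:out}) implies $Q(z)\subseteq\X$. When the adversary chooses a cell $c'$ of $Q(z)$, pick $x'\in c'$, with $x'\notin\Omega$ if $c'$ is bad. By (\ref{eq:out}), $x'$ is a possible next state, and we continue from it. The resulting solution is eventually in $\Omega$, so the play is eventually good.
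\end{IEEEproof}

\section{Synthesis Under Disturbances Is Subquadratic}
This section presents the two algorithms. The first solves $\G(\eps,a)$ exactly and gains from the fact that the adversary always chooses among a large cube of cells. The second leaves most of the grid unexamined.

\subsection{A boundary search for every disturbance bound}
We maintain a set $P\subseteq\A$, initially empty, and the set $Y$ of all predecessors of anchors in $P$.

\begin{definition}
A set $S\subseteq\A\setminus P$ is an \emph{extension} if every cell of $Q(S)\setminus Y$ is good and has a move into $S$. To \emph{add} $S$ is to replace $P$ by $P\cup S$ and to store a move into $S$ for each cell that thereby joins $Y$.
\end{definition}

A union of extensions is an extension. Hence each $A\subseteq\A\setminus P$ contains a largest extension, which we denote by $\ext(A)$.

\begin{lemma}\label{lem:ext}
After any sequence of additions, $Q(P)\subseteq Y$ and the stored moves win from every cell of $Y$. If there is no nonempty extension, then $Y$ is the winning region.
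\end{lemma}
\begin{IEEEproof}
When $S$ is added, all cells of $Q(S)\setminus Y$ join $Y$, so $Q(P)\subseteq Y$ is preserved. After a stored move, the next cell either joined $Y$ earlier than the current one, or joined at the same time and is good. The first case occurs finitely often in a play, so the stored moves win.

Let $W$ be the winning region and $\pi$ a positional winning strategy, and suppose that $W\ne Y$. Form a graph on $W\setminus Y$ with an edge from $c$ to each cell of $Q(\pi(c))\setminus Y$. Let $C$ be a strongly connected component that no edge leaves, and let $S=\pi(C)$. Then $S\cap P=\emptyset$ because $C\cap Y=\emptyset$, and $Q(S)\setminus Y\subseteq C$. If $C$ has no edge, then $Q(S)\setminus Y$ is empty. Otherwise every cell of $C$ lies on a cycle, and is good because $\pi$ wins. In both cases $S$ is a nonempty extension.
\end{IEEEproof}

Computing $\ext(\A\setminus P)$ again and again is essentially the usual nested iteration. We search near $P$ first. For $s=2,4,\dots,L$, partition $\Cc$ into aligned cubes of $s^n$ indices, called \emph{$s$-tiles}, and define
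\begin{align*}
\bar A_s&=\{z\in\A\setminus P:\text{the $s$-tile of $z$ meets }P\},\\
A_s&=\{z\in\bar A_s: z\text{ has at most $s^n$ predecessors outside }Y\}.
\end{align*}
If $P\neq\emptyset$, then $A_L=\A\setminus P$. By Lemma~\ref{lem:ext}, Algorithm~\ref{alg} therefore solves the game.

\begin{algorithm}[h]
\caption{Boundary search}\label{alg}
\begin{algorithmic}[1]
\State $P\gets\emptyset$, $Y\gets\emptyset$, $S\gets\ext(\A)$
\While{$S\ne\emptyset$}
\State add $S$
\State add $\{z\}$ as long as some $z\in\A\setminus P$ has $Q(z)\subseteq Y$\label{ln:sat}
\For{$s=2,4,\dots,L$}
\State $S\gets\ext(A_s)$; leave this loop if $S\ne\emptyset$\label{ln:search}
\EndFor
\EndWhile
\State \Return $Y$ and the stored moves
\end{algorithmic}
\end{algorithm}

The next lemma shows that the searched layer is thin, however irregular the dynamics and the target are.

\begin{lemma}\label{lem:thin}
Whenever line~\ref{ln:search} is executed,
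\[
|\bar A_s|+|Q(\bar A_s)\setminus Y|=O\big(N\min\{1,s/b\}\big).
\]
\end{lemma}
\begin{IEEEproof}
We may assume $2s<b\le L$. For a finite $E\subseteq\Z^n$, let $E^{[r]}=E+\{0,\dots,r-1\}^n$. Let $1\le r\le r'$, and pass from $E^{[r]}$ to $E^{[r']}$ one coordinate at a time. On a line in the current direction, each maximal run of points has length at least $r$ and gains at most $r'-r$ points. Thus $|E^{[r']}|\le(r'/r)^n|E^{[r]}|$, which gives
\begin{align}\label{eq:kneser}
|E^{[r']}|-|E^{[r]}|\le n\,\frac{r'-r}{r'}\,|E^{[r']}|.
\end{align}

Each $z\in\bar A_s$ satisfies $|z-z'|<s$ for some $z'\in P$. Since $Q(P)\subseteq Y$, the set $Q(\bar A_s)\setminus Y$ lies in
\[
\big(P+\{-s,\dots,b-1+s\}^n\big)\setminus\big(P+\{0,\dots,b-1\}^n\big).
\]
By (\ref{eq:kneser}) with $r=b$ and $r'=b+2s$, this set has at most $2ns(2L)^n/b$ elements.

Let $F=\Cc\setminus Y$. By line~\ref{ln:sat}, $Q(z)$ meets $F$. The smaller cube $z+\{s,\dots,b-1-s\}^n$ lies in $Q(z')\subseteq Y$ and does not meet $F$. Hence $\bar A_s$ lies in
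\[
\big(F-\{0,\dots,b-1\}^n\big)\setminus\big(F-\{s,\dots,b-1-s\}^n\big).
\]
Now (\ref{eq:kneser}) with $E=-F$, $r=b-2s$ and $r'=b$ gives the same bound.
\end{IEEEproof}

\begin{lemma}\label{lem:impl}
Algorithm~\ref{alg} can be implemented so that each execution of line~\ref{ln:search} takes time
\begin{align}\label{eq:search}
\Ot\big(N\min\{1,s/b\}\min\{s^n,N_U\}\big)
\end{align}
and all other work takes total time $\Ot(N_UN)$.
\end{lemma}
\begin{IEEEproof}
Represent a subset of $\Cc$ by the number of its elements in each product of dyadic index intervals. A point lies in $\Ot(1)$ such products, and a box is a disjoint union of $\Ot(1)$ of them. So we can insert a point, delete a point, or find a point in a given box in time $\Ot(1)$. We store $\Cc\setminus Y$ in this way.

For each anchor, we keep a list of its predecessors outside $Y$. For each tile, we keep a list of its anchors outside $P$. For each $s$, we keep a list of the $s$-tiles that meet both $P$ and $\A\setminus P$. For line~\ref{ln:sat}, each block counts the products in its decomposition that are not yet contained in $Y$, and a product notifies the blocks that use it when it becomes contained in $Y$. Since $P$ and $Y$ only grow, all these updates cost $\Ot(N_UN)$ in total. The lists produce $A_s$ in time $O(1+|\bar A_s|)$.

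To compute $\ext(A)$, first list $C=Q(A)\setminus Y$. This is done by extracting the points of $\Cc\setminus Y$ from each block in turn, without notifications, and restoring them afterwards. Next list the moves from $C$ into $A$, by scanning either the moves of $C$ or the predecessor lists of $A$. Give each cell of $C$ a counter of these moves, and store $A$ in a second structure of the above kind.

Now process, once each, the cells of $C$ that are bad or whose counter is or becomes zero. Processing $c$ deletes from $A$ all anchors in the box $c-\{0,\dots,b-1\}^n$ and updates the counters. No anchor of $\ext(A)$ is ever deleted, and the remaining anchors form an extension. So they form $\ext(A)$.

For $A=A_s$ the time is $\Ot(1+|A|+|C|+\min\{s^n|A|,N_U|C|\})$, and Lemma~\ref{lem:thin} gives (\ref{eq:search}). The initial call $\ext(\A)$ costs $\Ot(N_UN)$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
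Under Assumption~\ref{asp}, Problem~\ref{pb} can be solved in time
\begin{align}\label{eq:main}
\Ot\Big(N_U\,\eta^{-n}+\eta^{-2n}\min\Big\{1,\;N_U^{1/n}\frac{\eta}{\delta+\eta}\Big\}\Big).
\end{align}
For fixed $N_U$ and fixed $\delta>0$, this is $\Ot(\eta^{-(2n-1)})$.
\end{theorem}
\begin{IEEEproof}
Choose $\eps$ with $\eta/(2\lambda)<\eps\le\eta/\lambda$, and run Algorithm~\ref{alg} on $\G(\eps,\delta)$. The output is correct by Lemmas~\ref{lem:abs} and~\ref{lem:ext}.

We claim that scale $s$ is searched $O(N/s^n)$ times. For $s=2$ this holds because each pass of the outer loop enlarges $P$. Let $s\ge4$, and consider a pass, other than the last, that reaches scale $s$. It finds a nonempty extension $S$. Since $\ext(A_{s/2})=\emptyset$, some $z\in S$ lies outside $A_{s/2}$. There are two cases.
\begin{itemize}
\item The $(s/2)$-tile of $z$ does not meet $P$. Once $S$ is added, it does.
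\item The anchor $z$ has more than $(s/2)^n$ predecessors outside $Y$. Once $S$ is added, they all belong to $Y$.
\end{itemize}
Each case occurs at most $N/(s/2)^n$ times, which proves the claim.

By (\ref{eq:search}), the total time at scale $s$ is, up to logarithmic factors,
\[
N^2\min\Big\{1,\frac sb\Big\}\min\Big\{1,\frac{N_U}{s^n}\Big\}\le N^2\min\Big\{1,\frac{N_U^{1/n}}{b}\Big\},
\]
where we used $\min\{1,r\}\le r^{1/n}$. There are $\log_2L$ scales. Finally, $N=O(\eta^{-n})$ and $1/b\le\eps/(\delta+\eps)\le\eta/(\delta+\eta)$.
\end{IEEEproof}

\begin{remark}
Suppose instead that $\U=[0,1]^{n_u}$ and that $f$ is also Lipschitz in $u$. Sampling $O(\eta^{-n_u})$ inputs changes $f$ by at most $\eta/2$, which can be counted as part of the disturbance. For fixed $\delta>0$ and $n_u<n$, Theorem~\ref{thm:main} then gives the exponent $2n-1+n_u/n$, which is still below $2n$.
\end{remark}

\subsection{Adaptive bisection for almost every disturbance bound}
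The second algorithm works through the levels $k=0,1,\dots$, with $\eps_k=2^{-k}$. At level $0$ the single cell $\X$ is \emph{live}. At level $k$, a live cell is
\begin{itemize}
\item \emph{accepted} if it is winning in $\G(\eps_k,\delta+\lambda\eps_k)$;
\item \emph{rejected} if $\delta\ge2\lambda\eps_k$ and it is losing in $\G(\eps_k,\delta-2\lambda\eps_k)$;
\item \emph{undecided} otherwise.
\end{itemize}
The $2^n$ children of each undecided cell are live at the next level. The algorithm stops after the first level with $2\lambda\eps_k\le\eta$ and lists the accepted cells in order of level. The proof below shows how to classify and label the live cells without building the two games in full.

\begin{theorem}\label{thm:ae}
For every system satisfying Assumption~\ref{asp} and every target, there is a function $H:[0,\infty)\to[0,\infty]$ with the following properties.
\begin{enumerate}[label=(\roman*)]
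\item For all $\Lambda>0$, the set $\{\delta:H(\delta)>\Lambda\}$ has outer measure at most $2/\Lambda$.
\item For all $\delta$ and $\eta$, let $M=\min\{\eta^{-n},1+H(\delta)\eta^{1-n}\}$. Adaptive bisection solves Problem~\ref{pb} with $\Ot(M)$ live cells, and in time $\Ot((N_UM)^\beta)$ for any admissible $\beta$.
\end{enumerate}
In particular, for fixed $N_U$ and almost every $\delta$, the time is $\Ot(\eta^{-(2n-2)})$, with a constant that depends on $H(\delta)$.
\end{theorem}
\begin{IEEEproof}
We first count cells. Set $\win^a=\X$ for $a<0$, and let $V(a)$ be the outer measure of $\win^a$. Then $V$ is nonincreasing with values in $[0,1]$. Define
\[
H(\delta)=\sup_{r>0}\frac{V(\delta-r)-V(\delta+r)}{2r}.
\]
Statement (i) is the Hardy--Littlewood inequality. Indeed, $\{H>\Lambda\}$ is covered by open intervals across which $V$ drops by more than $\Lambda$ times their length. A compact subset of their union is covered by two finite families of pairwise disjoint such intervals, and each family has total length at most $1/\Lambda$.

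By Lemma~\ref{lem:abs}, the undecided cells of level $k$ lie in
\begin{align}\label{eq:undecided}
\win^{\delta-2\lambda\eps_k}\setminus\win^{\delta+2\lambda\eps_k}.
\end{align}
Their union is measurable, so its volume is at most $V(\delta-2\lambda\eps_k)-V(\delta+2\lambda\eps_k)\le4\lambda\eps_kH(\delta)$. Their number is thus at most $4\lambda H(\delta)\eps_k^{1-n}$. It follows that every level has $O(M)$ live cells.

We next classify the live cells. By Lemma~\ref{lem:abs}, a cell accepted at level $j$ lies in $\win^{\delta+\lambda\eps_j}$, and a cell rejected at level $j$ misses $\win^{\delta-\lambda\eps_j}$. For $k>j$, each parameter $a$ used at level $k$ satisfies
\[
\delta-\lambda\eps_j\le a\quad\text{and}\quad a+\lambda\eps_k\le\delta+\lambda\eps_j.
\]
By the same lemma, descendants of accepted cells are winning in $\G(\eps_k,a)$, and descendants of rejected cells are losing. Form a reduced game on the live cells by deleting each move whose block contains a descendant of a rejected cell, and by merging the descendants of accepted cells into a winning sink. A winning strategy of the full game never uses a deleted move. Conversely, a winning strategy of the reduced game can be continued in the full game once the sink is reached. So the same live cells win in both games.

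The deleted moves are found by orthogonal range queries on the rejected cells of each earlier level. A range tree on the live cells is an acyclic graph with $\Ot(M)$ edges, in which the live cells of any box are exactly the leaves below $\Ot(1)$ nodes \cite[Ch.~5]{deBerg}. Make its inner nodes good adversary vertices, and route each move through them. The reduced game then has $\Ot(N_UM)$ edges. It can be built and solved in time $\Ot((N_UM)^\beta)$. The accepted cells are labelled by the winning strategy found for $a=\delta+\lambda\eps_k$.

It remains to check the output. Suppose that $\kappa$ uses a cell of level $k$. By (\ref{eq:in}), each level-$k$ cell containing the next state belongs to the chosen block, so it is accepted at level $k$ or descends from an accepted cell. Hence the solution remains in $Y$ and the level in use never increases. Once that level is constant, the cells in use form a play of one winning strategy, and are eventually good. Finally, a point of $\win^{\delta+\eta}$ lies in no rejected cell and, by (\ref{eq:undecided}), in no undecided cell of the last level. It therefore lies in $Y$.
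\end{IEEEproof}

\section{Tightness of the Time Bounds}
To assess the three exponents, we translate arbitrary games into control systems. The main difficulty is to keep the Lipschitz constant bounded while using nearly all of the grid.

\subsection{Embedding a game in a Lipschitz system}
Call a game \emph{normalized} if all in-degrees and out-degrees are at most two. Any game can be normalized, with a linear increase in size, by inserting binary trees of good vertices. We also give each vertex a good controller vertex that leads only to it, so that it suffices to solve the game from controller vertices. Number the outgoing edges of a vertex $0$ and $1$, a single edge receiving both numbers.

A \emph{subdivision} replaces edges by paths of good vertices, called \emph{relays}. Neither normalization nor subdivision changes the winner at an old vertex, and both preserve the property that the controller wins everywhere.

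\begin{lemma}\label{lem:layout}
Fix $q\ge1$ and a rational $\theta\in(0,1/4]$. For each $m\geq2$ there are an integer $R=\Theta(\log^2m)$, a number $\gamma$ with $1/\gamma=\Theta(Rm^{1/q})$, a threshold $\bar y$, and an $O(1)$-Lipschitz map $T:\Real^q\to[\frac12,\frac12+\theta]^q$ with the following property. Given a normalized game with at most $m$ vertices, subdivide each edge by $R-1$ relays. In time $\Ot(m)$ one can assign points $p_v$ to all vertices so that
\begin{enumerate}[label=(\roman*)]
\item the cubes $p_v+\Ball{\gamma/2}$ lie in $[\frac12,\frac12+\theta]^q$ and have disjoint interiors;
\item the cubes of good vertices lie in $\{y_1\ge\bar y\}$ and those of bad vertices in $\{y_1\le\bar y\}$;
\item $|p_{v'}-T(p_v)|\le2\gamma$ for every edge $(v,v')$ of the subdivision.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\ell$ be the least multiple of $q$ with $2^{\ell-2}\ge m$, and let $R=\ell(2\ell-1)+2$. Every permutation of $\{0,1\}^\ell$ is a product of $2\ell-1$ permutations that each change only one fixed coordinate, and the factors can be found in time $\Ot(2^\ell)$ \cite{Benes,Waksman}. Call a permutation a \emph{shift} if it maps each word $iw$, with $i$ a bit, to $w0$ or $w1$. As in \cite{Stone}, each factor is a product of $\ell$ shifts: rotate the word $\ell$ times, and make the change when its coordinate passes from front to back. Thus every permutation is a product of $R-2$ shifts.

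Take $R$ copies of $\{0,1\}^\ell$, called layers $0,\dots,R-1$. Give the old vertices distinct names $w_v\in\{0,1\}^{\ell-2}$, and let $o_v$ be $1$ if $v$ is good and $0$ otherwise. Put $v$ at the word $o_vw_v0$ in layer $0$. Put the first relay of its $i$th outgoing edge at $w_v0i$ in layer $1$, and the last relay of its $i$th incoming edge at $io_vw_v$ in layer $R-1$. Extend the matching of first relays to last relays to a permutation, and factor it into shifts. This places the other relays at distinct words. Every edge now leads from a word $iw$ to a word $wi'$ in the cyclically next layer.

To turn words into points, consider the following maps on $[0,1]^q$:
\begin{align*}
T_0(y)&=(y_2,\dots,y_q,1-|2y_1-1|),\\
\phi_0(y)&=(y_q/2,y_1,\dots,y_{q-1}),\\
\phi_1(y)&=(1-y_q/2,y_1,\dots,y_{q-1}).
\end{align*}
Both $\phi_i$ are right inverses of $T_0$. For $w=i_1\cdots i_j$, let $I_w=\phi_{i_1}\circ\dots\circ\phi_{i_j}([0,1]^q)$. Then $I_w$ is a box, $I_w=I_{w0}\cup I_{w1}$, and $T_0(I_{iw})=I_w$. The words of length $\ell$ give the dyadic cubes of side $2^{-\ell/q}$. Hence $T_0$ maps the center of $I_{iw}$ to within two side lengths of the center of $I_{wi'}$.

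Let $\iota(0),\dots,\iota(R-1)$ list $0,\dots,R-1$ in the order $0,2,4,\dots,5,3,1$. Realize layer $r$ as $[0,1]^q+2\iota(r)e_1$, and let $p_v$ be the center of the cube of its word. On layer $r$ define
\[
T(y+2\iota(r)e_1)=T_0(y)+2\iota(r+1\bmod R)e_1.
\]
This map is $2$-Lipschitz on each layer and moves points by at most $5$. Interpolate linearly in $y_1$ across the unit gaps between layers, and extend to $\Real^q$ by projection onto the convex hull of the layers. The result is $O(1)$-Lipschitz. Finally, scale by $\theta/(2R)$ and translate by $\one/2$. The claims hold with $\gamma=\theta2^{-\ell/q}/(2R)$ and $\bar y=1/2+\theta/(4R)$.
\end{IEEEproof}

Fix $K\ge1$, and put $\sigma=\gamma/(4K+4)$ and $D_v=p_v+\Ball{(K+1)\sigma}$. The next lemma supplies dynamics in which the controller tolerates disturbances of size $K\sigma$, while a far smaller perturbation suffices to carry out any positional strategy of the adversary.

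\begin{lemma}\label{lem:dyn}
In the setting of Lemma~\ref{lem:layout}, there is a map $g:\Real^q\times\{0,1\}\to[\frac12,\frac12+\theta]^q$ that is $O(1)$-Lipschitz, satisfies $|g-T|=O(\gamma)$, can be evaluated in time $\Ot(1)$, and has the following properties.
\begin{enumerate}[label=(\roman*)]
\item There is a law $\kappa_0$ on the union of the sets $D_v$ of winning vertices such that every sequence starting in this union with $|y^+-g(y,\kappa_0(y))|\le K\sigma$ remains in it, and has $y_1\ge\bar y$ from some time on.
\item For each positional adversary strategy $\tau$ there is an $O(1)$-Lipschitz map $g^\tau$ such that $g^\tau-g$ is parallel to $e_1$ and $|g^\tau-g|\le2^{1-R}\sigma$. Every solution of $y^+=g^\tau(y,u)$ that starts at the point of an old controller vertex stays within $\sigma$ of the points of a play consistent with $\tau$. At each old controller vertex $v$ of this play, the state equals $p_v$ and the input is the number of the chosen edge.
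\end{enumerate}
\end{lemma}
\begin{IEEEproof}
On the cube of $v$, let $\xi=(y-p_v)_1/\sigma$ be the \emph{offset}. Let $v_0,v_1$ be the successors of $v$ in the subdivision, and let $[\cdot]_r^{r'}$ denote projection onto $[r,r']$. Define $g_v(y,u)$ to be
\[
\begin{cases}
p_{v_0}+\sigma[2\xi]_{-1}^{1}e_1, & v\text{ a relay},\\
p_{v_u}, & v\text{ an old controller vertex},\\
p_{v_0}+[\xi+u]_0^1(p_{v_1}-p_{v_0}), & v\text{ an old adversary vertex}.
\end{cases}
\]
By Lemma~\ref{lem:layout}(iii) and $\gamma/\sigma=O(1)$, the map $g_v$ is $O(1)$-Lipschitz and within $O(\gamma)$ of $T$ on the cube. Set $g=T+\chi_v\cdot(g_v-T)$ there, where $\chi_v(y)=\min\{1,2-4|y-p_v|/\gamma\}$, and set $g=T$ outside the cubes. The function $\chi_v$ equals $1$ on $D_v$, vanishes on the boundary of the cube, and is $4/\gamma$-Lipschitz. This gives the stated bounds on $g$.

For (i), let $\kappa_0$ follow a positional winning strategy at controller vertices and be $0$ at relays. At an adversary vertex, let it be $0$ if $\xi\le0$ and $1$ otherwise, so that $g$ equals $p_{v_0}$ or $p_{v_1}$. In every case $g$ is within $\sigma$ of $p_{v'}$ for a successor $v'$ consistent with the strategy. Hence $y^+\in D_{v'}$, and the sequence follows a winning play.

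For (ii), consider an old edge with first relay $r$ and endpoint $v'$. Let $\zeta=0$ if $v'$ belongs to the controller. Otherwise let $\zeta=-1$ or $\zeta=1$ according as $\tau$ chooses edge $0$ or edge $1$ at $v'$. Obtain $g^\tau$ by replacing each such $p_r$ with $p_r+\zeta2^{1-R}\sigma e_1$ in the last two lines of the definition of $g_v$. Each of the $R-1$ relays doubles the offset, so the state reaches $v'$ with offset $\zeta$. At an adversary vertex, offset $-1$ selects edge $0$ and offset $1$ selects edge $1$, whichever input is applied.
\end{IEEEproof}

\subsection{Embedding games under a large disturbance}
A disturbance of fixed size would erase the encoding above. We protect it with one more coordinate, which forces the adversary to use disturbances close to a corner of $\Ball{\delta}$.

Let $n\ge2$, and let $m$ be large. Take $q=n-1$, $\theta=1/(16n)$, $K=15n$ and $\alpha=3n\sigma$, so that $K\sigma=5\alpha$. Write $x=\langle y,h\rangle$, where
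\[
y=(x_1,\dots,x_{n-1}),\qquad h=x_n+\sum_{i<n}(x_i-\tfrac12).
\]
Let $J=\lfloor1/(80\alpha)\rfloor$ and $h_j=1/2+10\alpha j$ for $1\le j\le J$. Call the set $\{|h-h_j|<2\alpha\}$ \emph{band $j$}.

Take normalized games $G_1,\dots,G_J$ with at most $m$ vertices each, and their maps $g_1,\dots,g_J$ from Lemma~\ref{lem:dyn}. Take also numbers $\Delta_j\in[0,1/16]$ with $0\le\Delta_j-\Delta_{j+1}\le4\sigma$. Let $g(y,h,u)$ and $\Delta(h)$ equal $g_j(y,u)$ and $\Delta_j$ on band $j$, be linear in $h$ between consecutive bands, and be independent of $h$ below the first band and above the last. Let $\psi(x)$ be the smaller of $5\alpha$ and the distance from $(y,h)$ to
\[
\bigcup_{j}\ \bigcup_{v}\ (p_v+\Ball{\sigma})\times\{h_j\},
\]
where $v$ ranges over the subdivision of $G_j$. Define
\begin{align}
f(x,u)&=\big\langle g(y,h,u),\max\{h-\psi(x),\tfrac14\}\big\rangle-\Delta(h)\one,\label{eq:slab}\\
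\Omega&=\{x\in\X:x_1\ge\bar y\text{ or }x_n\le\tfrac13\}.\nonumber
\end{align}
All $g_j$ are within $O(\gamma)=O(\alpha)$ of the same map $T$, and the gaps between bands have width $6\alpha$. So the Lipschitz constant of $f$ is bounded in terms of $n$ alone. To evaluate $\psi$, only the nearest $h_j$ and the cube containing $y$ are needed, so $f$ can be evaluated in time $\Ot(1)$.

\begin{lemma}\label{lem:slab}
Let $\Delta_k+\sigma\le\delta\le\Delta_k+2\sigma$, and let $v$ be a controller vertex of $G_k$.
\begin{enumerate}[label=(\roman*)]
\item If a memoryless law $\kappa$ wins from $\langle p_v,h_k\rangle$ for the bound $\delta$, then the strategy $v'\mapsto\kappa(\langle p_{v'},h_k\rangle)$ wins $G_k$ from $v$.
\item Suppose that $v$ is winning, and that for each $j<k$ either the controller wins $G_j$ everywhere or $\Delta_j\ge\Delta_k+4\sigma$. Then $\langle p_v,h_k\rangle\in\win^{\delta+\sigma}$.
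\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Fix a positional adversary strategy $\tau$. Write $g_k^\tau-g_k=\mu e_1$ at the current state and input, and apply the disturbance
\[
d=\Delta_k\one+\mu(e_1-e_n)\in\Ball{\delta}.
\]
By induction, $h=h_k$, $\psi=0$, and $y$ follows $g_k^\tau$. Also $x_n\ge1/2-1/16>1/3$, so the state is in $\Omega$ only at good vertices. By Lemma~\ref{lem:dyn}(ii), the stated strategy defeats $\tau$. A positional strategy that defeats all positional strategies is winning.

(ii) In band $j$, apply the law $\kappa_0$ of $G_j$ where it is defined. Elsewhere apply $u=0$. As long as $h<h_k+2\alpha$, we have $\Delta(h)\ge\Delta_k$. Every $d\in\Ball{\delta+\sigma}$ then has the form $d=(\Delta(h)+3\sigma)\one-\nu$ with $\nu\ge0$ componentwise, and
\begin{align}
y^+&=g(y,h,u)+3\sigma\one-(\nu_1,\dots,\nu_{n-1}),\label{eq:y}\\
h^+&=\max\{h-\psi,\tfrac14\}+\alpha-\textstyle\sum_{i=1}^n\nu_i.\label{eq:h}
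\end{align}
In band $j$ we have $\psi\ge|h-h_j|$, so $h^+\le h_j+\alpha$. Outside the bands we have $\psi\ge2\alpha$, so $h^+\le\max\{h-\alpha,1/4+\alpha\}$. Thus $h<h_k+2\alpha$ holds forever, and a band can be left only downwards and is never entered again. The solution stays in $\X$, because the first term of (\ref{eq:slab}) lies in $[3/16,3/4]^n$ and $|d-\Delta(h)\one|\le1/8+3\sigma\le3/16$.

It follows that the solution either satisfies $h\le1/4+\alpha$ from some time on, or eventually stays in one band $j\le k$. In the first case the maximum in (\ref{eq:slab}) is eventually $1/4$. Then $x_n\le1/4+3\sigma\le1/3$, and the state is in $\Omega$.

In the second case, (\ref{eq:h}) gives, for consecutive states in the band,
\[
\psi+\textstyle\sum_i\nu_i=h-h^++\alpha<5\alpha.
\]
Hence $y$ lies in a set $D_{v'}$ of $G_j$, and (\ref{eq:y}) gives $|y^+-g_j(y,u)|\le K\sigma$. If $j=k$, the solution has been in this band since it started at the winning vertex $v$. If $j<k$ and $G_j$ is won everywhere, then $v'$ is winning. In either situation Lemma~\ref{lem:dyn}(i) shows that eventually $x_1\ge\bar y$. The remaining possibility is $\Delta_j\ge\Delta_k+4\sigma$. Then all $\nu_i\ge4\sigma$, so $h^+\le h-n\sigma$, and the solution cannot stay in band $j$.
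\end{IEEEproof}

\subsection{Consequences of a faster synthesis algorithm}

\begin{theorem}\label{thm:lower}
For each $n\geq1$ there is a constant $\rho_n$ such that the following holds for every $\beta\ge1$. Consider an algorithm that solves Problem~\ref{pb}, in the finite-precision model of Section~II-A and for the values of $\delta$ indicated below, whenever $\rho=\rho_n$, $N_U=2$ and $\Omega$ is a union of at most two boxes.
\begin{enumerate}[label=(\roman*)]
\item If it takes time $\Ot(\eta^{-n\beta})$ for $\delta=0$, then $\beta$ is admissible.
\item Let $n\ge2$. Suppose that it takes time $\Ot(\eta^{-1-(n-1)\beta})$ for one rational $\delta\in(0,1/16]$. Then, given $\lceil m^{1/(n-1)}\rceil$ co-B\"uchi games with at most $m$ edges each, one can decide in time $\Ot(m^{\beta+1/(n-1)})$ whether the controller wins all of them from every vertex.
\item Let $n\ge2$ and $\delta\in[1/32,1/16]$. Suppose that it obeys one bound $\Ot(\eta^{-(n-1)\beta})$ for all systems and all $\eta$, except on a set of $\delta$ of measure at most $1/(500n)$ that may depend on both. Then a randomized algorithm that never errs solves co-B\"uchi games with $m$ edges in expected time $\Ot(m^\beta)$.
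\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\rho_n$ bound the Lipschitz constants of all maps used below. We may assume that the games are normalized and that $m$ is large. In each case we take $\eta=\sigma$. After sorting the output, membership in $Y$ and the value of $\kappa$ can be found in time $\Ot(1)$ per point.

(i) Apply Lemma~\ref{lem:dyn} with $q=n$, $\theta=1/4$ and $K=1$. Run the algorithm with $\Omega=\{x\in\X:x_1\ge\bar y\}$, and answer its evaluations with values of $g$ accurate to $\eta^{c_0}/2$. Since $R=\Theta(\log^2m)$ and $\log(1/\eta)=O(\log m)$, these answers are also valid for every $g^\tau$. The output is therefore correct for $g$ and for all $g^\tau$.

If a controller vertex $v$ is winning, then $p_v\in Y$ by Lemma~\ref{lem:dyn}(i). Conversely, if $p_v\in Y$, then Lemma~\ref{lem:dyn}(ii) shows that $v'\mapsto\kappa(p_{v'})$ defeats every positional $\tau$ from $v$, and hence wins. This solves the game, and $\eta^{-n}=\Ot(m)$.

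(ii) We have $J=\Theta(m^{1/(n-1)}\log^2m)$. Fill the $J$ bands with the given games, repeating some of them, and set all $\Delta_j=\delta-\sigma$. By Lemma~\ref{lem:slab}, all the games are won everywhere if and only if $\langle p_v,h_j\rangle\in Y$ for all $j$ and all controller vertices $v$ of $G_j$. Building (\ref{eq:slab}) takes time $\Ot(Jm)$, and the algorithm takes time $\Ot(Jm^\beta)$.

(iii) Put the given game in every band, which takes time $\Ot(m)$, and let $\Delta_j=1/16-4\sigma j$. The intervals $[\Delta_j+\sigma,\Delta_j+2\sigma]$ are disjoint, lie in $[1/32,1/16]$, and have total length $J\sigma\ge1/(250n)$. Draw $\delta$ uniformly from their union; only its leading bits are needed. With probability at least $1/2$, the algorithm stops within its time bound, which is $\Ot(m^\beta)$. If it does not, abort it and draw again. When it stops with $\delta$ in the $k$th interval, Lemma~\ref{lem:slab} shows that a controller vertex $v$ is winning exactly when $\langle p_v,h_k\rangle\in Y$, and supplies a winning strategy.
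\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:ae} provides converses to (i) and (iii), the latter with $\Lambda=1000n$. For the class of systems in Theorem~\ref{thm:lower}, the best exponent at $\delta=0$ is therefore exactly $n$ times the infimum of the admissible numbers. Up to randomization, the best exponent in the sense of (iii) is $n-1$ times that infimum. None of these statements is an unconditional lower bound. The optimality of $2n-1$ requires the stronger hypothesis that the batch problem in (ii) cannot be solved polynomially faster than by spending quadratic time on each game.
\end{remark}

\section{Conclusions}
For Lipschitz systems with a fixed finite input set, an additive disturbance that fills a cube improves the known worst-case time of robustly complete reach-and-stay synthesis. It keeps the boundary of every intermediate set in our search small, which lowers the exponent from $2n$ to $2n-1$ for each fixed $\delta>0$. For almost every $\delta$, adaptive bisection lowers it to $2n-2$. Reductions from finite games give a matching conditional barrier at $\delta=0$ and, for $n\ge2$, for the two new exponents. The bounds are asymptotic, with hidden factors that grow exponentially in $n$, and we have not tested the algorithms numerically. Disturbances that act in only some directions are not covered.

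\begin{thebibliography}{99}
\bibitem{Bertsekas} D.~P. Bertsekas, ``Infinite-time reachability of state-space regions by using feedback control,'' \emph{IEEE Trans. Autom. Control}, vol.~17, 1972.
\bibitem{Blanchini} F.~Blanchini, ``Minimum-time control for uncertain discrete-time linear systems,'' in \emph{Proc. CDC}, 1992.
\bibitem{Tabuada} P.~Tabuada, \emph{Verification and Control of Hybrid Systems: A Symbolic Approach}. Springer, 2009.
\bibitem{Liu} J.~Liu, ``Robust abstractions for control synthesis: Robustness equals realizability for linear-time properties,'' arXiv:1803.01387.
\bibitem{LiLiu} Y.~Li and J.~Liu, ``Robustly complete synthesis of memoryless controllers for nonlinear systems with reach-and-stay specifications,'' arXiv:1802.09082.
\bibitem{LiSunLiu} Y.~Li, Z.~Sun, and J.~Liu, ``A specification-guided framework for temporal logic control of nonlinear systems,'' arXiv:2104.01385.
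\bibitem{Saglam} I.~Sa\u{g}lam, M.~Nazeri, A.~Abate, S.~Soudjani, and A.-K. Schmuck, ``Incremental data-driven policy synthesis via game abstractions,'' arXiv:2511.11545.
\bibitem{AitSi} Y.~Ait~Si, A.~Girard, and A.~Saoud, ``Specification-aware robustness margins for symbolic controllers,'' arXiv:2606.28143.
\bibitem{CH} K.~Chatterjee and M.~Henzinger, ``An $O(n^2)$ time algorithm for alternating B\"uchi games,'' in \emph{Proc. SODA}, 2012, arXiv:1109.5018.
\bibitem{CJH} K.~Chatterjee, M.~Jurdzi\'nski, and T.~A. Henzinger, ``Simple stochastic parity games,'' in \emph{Proc. CSL}, 2003.
\bibitem{Kneser} M.~Kneser, ``\"Uber den Rand von Parallelk\"orpern,'' \emph{Math. Nachr.}, vol.~5, 1951.
\bibitem{Rieger} J.~Rieger, ``Robust boundary tracking for reachable sets of nonlinear differential inclusions,'' \emph{Found. Comput. Math.}, vol.~15, 2015.
\bibitem{dAR} L.~de~Alfaro and P.~Roy, ``Solving games via three-valued abstraction refinement,'' in \emph{Proc. CONCUR}, 2007.
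\bibitem{Mattila} R.~Mattila, Y.~Mo, and R.~M. Murray, ``An iterative abstraction algorithm for reactive correct-by-construction controller synthesis,'' arXiv:1509.04125.
\bibitem{Nilsson} P.~Nilsson, N.~Ozay, and J.~Liu, ``Augmented finite transition systems as abstractions for control synthesis,'' \emph{Discrete Event Dyn. Syst.}, vol.~27, 2017.
\bibitem{BGR} M.~Braverman, A.~Grigo, and C.~Rojas, ``Noise vs computational intractability in dynamics,'' in \emph{Proc. ITCS}, 2012.
\bibitem{AB} E.~Asarin and A.~Bouajjani, ``Perturbed Turing machines and hybrid systems,'' in \emph{Proc. LICS}, 2001.
\bibitem{Blanc} M.~Blanc, ``PSPACE-completeness of the reachability relation of robust dynamical systems,'' arXiv:2610.26206.
\bibitem{GTW} E.~Gr\"adel, W.~Thomas, and T.~Wilke, Eds., \emph{Automata, Logics, and Infinite Games}, LNCS 2500. Springer, 2002.
\bibitem{deBerg} M.~de~Berg, O.~Cheong, M.~van Kreveld, and M.~Overmars, \emph{Computational Geometry: Algorithms and Applications}, 3rd~ed. Springer, 2008.
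\bibitem{Benes} V.~E. Bene\v{s}, \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.
\bibitem{Waksman} A.~Waksman, ``A permutation network,'' \emph{J. ACM}, vol.~15, 1968.
\bibitem{Stone} H.~S. Stone, ``Parallel processing with the perfect shuffle,'' \emph{IEEE Trans. Comput.}, vol.~C-20, 1971.
\end{thebibliography}

\end{document}
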